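# Optimal polynomial-time reconstruction for 1-bit compressed sensing at sublinear sparsity, under a hardness hypothesis of phase retrieval type

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1-bit compressed sensing, a sparse vector is estimated from the signs of its linear measurements. Message passing does not always reach the Bayesian optimal error, and it is believed that no efficient method does better. We derive this belief, with exact constants, from a hypothesis that involves no constants. We consider an i.i.d. Gaussian matrix, $\delta k\log(N/k)$ noiseless signs, and about $k=N^\theta$ nonzero entries drawn from any fixed law with finite second moment, where $0<\theta<1$. A thresholding iteration approaches an explicit error $d_*(\delta)$ at every continuity point of $d_*$. We prove that a polynomial-time decoder improving on $d_*(\delta)$ by any constant would solve a variant of sparse phase retrieval from $O(k\log N)$ samples. If that is impossible, the polynomial-time threshold for entries $\pm1$ is exactly $\delta=\pi$, although Bayesian reconstruction succeeds above $1/\log2$. Two further results hold for sufficiently small $\theta$. For entries $\pm1$, hardness of ordinary sparse phase retrieval already rules out all $\delta$ below a constant close to $3.02$. Without any hypothesis, polynomial decoders of degree $k^{1/5}$ cannot improve on $d_*(\delta)$ by a prescribed constant.

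## 1. Introduction

*Compressed sensing* (CS) recovers a sparse $N$-dimensional signal from far fewer than $N$ linear measurements [1]. In *1-bit CS*, only the sign of each measurement is kept [2]. The norm of the signal is lost, but its direction can still be estimated by convex programming [3].

Xu, Kabashima and Zdeborová [4] asked for the best possible error and for a practical way to reach it. They computed the Bayesian optimal error by the replica method and compared it with generalized approximate message passing (GAMP) [5]. The two agreed for Gaussian and Laplace nonzero entries, which suggested that nearly optimal reconstruction is practical for general priors. The replica formula was later proved by Barbier et al. [6]. Vanishing densities were studied by Luneau, Barbier and Macris [7] on the Bayesian side, and by Takeuchi [8] on the algorithmic side.

For some priors, GAMP falls short of the Bayesian error over a range of measurement rates called the *hard phase* [6]. The practical question of [4] then becomes whether another efficient decoder can do better. The existing evidence against this concerns restricted methods or related models:

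- Message passing is optimal among first-order methods [9], and among low-degree polynomials for spiked matrices [10].
- Sparse linear regression has an overlap gap [11], and low-degree lower bounds for its detection problem have explicit constants [12, 13]. The latter are the closest precedents for our Theorem 4.
- Average-case reductions apply to all algorithms. They give gaps of polynomial size for robust, mixed and correlated regression [14, 15].

The hard phase considered here is only a constant factor wide, so a reduction that locates its boundary cannot lose even a constant. We know of no earlier reduction of this precision for CS.

We give such a reduction for $k=N^\theta$. Its starting point is the difficulty familiar from sparse phase retrieval: about $k\log n$ samples determine a $k$-sparse vector in $\mathbb R^n$, while the known efficient methods need about $\min(k^2,n)$ [16]. In that problem a linear measurement has conditional mean zero given its label. In 1-bit CS this conditional mean is nonzero, but it is a rank-one term, equivalent to one noisy copy of the signal. Where message passing stops, the undetected entries of this copy are hidden among many more false candidates. We use this to manufacture the copy without knowing which candidates are real.

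Several ingredients are borrowed. Matrices with one hidden non-Gaussian direction are used as in [17], and rejection sampling is a standard tool of reductions [14]. The decomposition of a centered law into two-point laws comes from Skorokhod embedding [18]. The Hermite calculation follows the low-degree method [19].

Section 2 sets up the problem and states the main theorems. Section 3 gives the reduction, and section 4 the matching algorithm. Section 5 treats ordinary phase retrieval and polynomial decoders. Section 6 is a summary.

## 2. Problem setup and polynomial-time optimality

Fix $\theta\in(0,1)$, $\delta>0$, and a law $\tilde P$ on $\mathbb R\setminus\{0\}$ with second moment one. Put
$$k=N^\theta,\qquad \rho=k/N,\qquad L=\log(1/\rho),\qquad M=\lfloor\delta kL\rfloor .$$
The entries of the signal $X\in\mathbb R^N$ are independent. Each is zero with probability $1-\rho$ and is otherwise drawn from $\tilde P$. The $M\times N$ matrix $\Phi$ has independent standard Gaussian entries. A decoder receives $\Phi$ and
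$$y=\operatorname{sign}(\Phi X),$$
and returns $\hat x$. Its *risk* is $\mathbb E|\hat x-x|^2$, where $x=X/|X|$. We ignore the negligible event $X=0$.

Algorithms may be randomized. They perform real arithmetic, evaluate standard functions, and sample from $\tilde P$ and from Gaussians at unit cost. Limits are taken as $N\to\infty$, and $O_P,o_P$ denote bounds in probability.

Let $\varphi$ and $\Psi$ be the standard Gaussian density and distribution function. The ratio $\lambda=\varphi/\Psi$ is 1-Lipschitz. For $0<d\le1$, take independent $\omega\sim\mathcal N(0,1-d)$ and $z\sim\mathcal N(0,1)$, let $y=\operatorname{sign}(\omega+\sqrt d\,z)$, and define
$$s_d(y,\omega)=\frac{\mathbb E[z\mid y,\omega]}{\sqrt d}=\frac y{\sqrt d}\,\lambda\Big(\frac{y\omega}{\sqrt d}\Big),\qquad g(d)=\mathbb E\,s_d(y,\omega)^2. \tag{1}$$
Thus $g(1)=2/\pi$. In the notation of [4], the second saddle-point equation reads $\hat m=\alpha g(1-m/\rho)/\rho$. Finally, set
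$$D(\tau)=\int_{|v|\le\tau}v^2\,\tilde P(dv),\qquad d_*(\delta)=\sup\big\{D(\tau):\ D(\tau)>0,\ \ \delta\tau^2g(D(\tau))<2\big\}, \tag{2}$$
with $\sup\emptyset=0$. The function $d_*$ is nonincreasing, so it has at most countably many jumps.

**Theorem 1.** *For all $\delta'\in(0,\delta)$ and $\varepsilon>0$, the algorithm of section 4 runs in time $O(MN)$ and has risk at most $\max\{d_*(\delta'),\varepsilon\}+o(1)$.*

The converse refers to the following estimation problems. Let $\Lambda$ be a law on $\mathbb R\setminus\{0\}$ with bounded support. Public values $V_1,\dots,V_n$ are drawn independently from $\Lambda$, and hidden indicators $b_1,\dots,b_n$ are independent Bernoulli$(p)$. The secret $\xi$ is the unit vector proportional to $(V_jb_j)_j$. To form a sample, draw $A\sim\mathcal N(0,I_n)$ and put
$$\zeta=\sqrt{1-\sigma^2}\,A\cdot\xi+\sigma Z,\qquad Z\sim\mathcal N(0,1),\qquad \sigma=n^{-2}.$$
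The observer sees $A$ and the *unordered* pair $\{\zeta,\zeta'\}$, called the label. There are two versions:

- In *phase retrieval*, $\zeta'=-\zeta$.
- In *decoy phase retrieval*, $\zeta'$ has the sign opposite to $\zeta$ and an independent magnitude with density $re^{-r^2/2}$, $r>0$.

The small noise is there to exclude the known lattice methods, which need exponential precision [20]. Call a sequence of such problems *easy* if, for every fixed accuracy, a polynomial-time algorithm recovers $\pm\xi$ to that accuracy from $O(pn\log n)$ samples, with probability bounded away from zero.

**Hypothesis H.** *Decoy phase retrieval is not easy for any $\Lambda$ and any sequence with $n\to\infty$ and $pn=n^{\theta'+o(1)}$, $0<\theta'<1$.*

Both versions are single-index models of generative exponent two. For such models, statistical-query lower bounds predict that about $(pn)^2$ samples are needed when $pn\ll\sqrt n$ [21]. Section 5.2 gives a corresponding low-degree bound.

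**Theorem 2.** *Suppose that, for some $\varepsilon>0$, a polynomial-time decoder has risk at most $d_*(\delta)-2\varepsilon$ for infinitely many $N$. Then decoy phase retrieval is easy for some $\Lambda$ and some sequence with $pn=n^{\theta'+o(1)}$, $0<\theta'<1$. If $\theta$ is small enough in terms of $\tilde P,\delta,\varepsilon$, one may take $\theta'=1/3$.*

**Corollary.** *Assume H. For every $\tilde P$, every $\theta\in(0,1)$ and every continuity point $\delta$ of $d_*$, the infimum of the limiting risk over all polynomial-time decoders is $d_*(\delta)$.*

## 3. Performance assessment by reduction

We say that a matrix $Y$ with $M$ rows has *direction* $\xi$ and *amplitude* $a$ if
$$Y=a\xi^{\mathsf T}+G(I-\xi\xi^{\mathsf T}), \tag{3}$$
where $|\xi|=1$ and $G$ is a standard Gaussian matrix independent of $(a,\xi)$.

### 3.1. Three constructions

The first construction produces noisy copies of a signal whose support is partly unknown. Given $\tau$, write $X=X^>+X^\le$ according to whether $|X_j|>\tau$. Let
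$$w^i=c_iX^\le+Z^i\qquad(i=0,1),$$
where $c_i\ge0$ and $Z^0,Z^1$ are independent standard Gaussian vectors. Call $j$ an *outlier* if $0<|X_j|\le\tau$ and $|Z^i_j|>T_i$ for some $i$. Split $X^\le=X^O+X^H$ into the outliers and the rest. Let $\Lambda$ be $\tilde P$ conditioned on $[-\tau,\tau]$.

**Lemma 1.** *Suppose that $\rho/p=o(1)$ and*
$$\frac\rho p\exp\Big\{\sum_{i=0,1}\big(c_i^2\tau^2/2+c_i\tau T_i\big)\Big\}\le\frac12. \tag{4}$$
*Then, for large $N$, $(X,w^0,w^1)$ can be generated exactly in two stages.*

1. *In expected polynomial time, draw $X^>,X^O,w^0,w^1$, a set $C$ of candidates, and values $(V_j)_{j\in C}$. Given $C$, these values are independent with law $\Lambda$, and may be supplied externally.*
2. *Independently draw Bernoulli$(p)$ variables $b_j$. Put $X^H_j=V_jb_j$ on $C$, and $X^H_j=0$ elsewhere.*

*Proof.* Treat the coordinates independently. Write $c=(c_0,c_1)$ and let $\varphi_2$ be the standard Gaussian density on $\mathbb R^2$. Define the sub-probability measure
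$$\nu(dv,dw)=\mathbf 1\{|v|\le\tau,\ |w^i-c_iv|\le T_i\text{ for }i=0,1\}\ \varphi_2(w-cv)\,\tilde P(dv)\,dw .$$
On its support, (4) gives $\varphi_2(w-cv)\le\frac p{2\rho}\varphi_2(w)$. Let $\bar\nu$ be the density of its $w$-marginal. Draw the coordinate from the sum of three measures:

- a candidate, with $(V_j,w_j)$ distributed as $(\rho/p)\nu$;
- a large entry or an outlier, with its original joint law;
- a known zero, with $w_j$ of density $(1-\rho)\varphi_2-(\rho/p)(1-p)\bar\nu\ge0$.

After stage 2, the candidates with $b_j=1$ contribute $\rho\nu$. Those with $b_j=0$ restore the term subtracted from the known zeros. The total is therefore the required law.

To sample a known zero, draw $w\sim\varphi_2$ and $v\sim\tilde P$. If $(v,w)$ satisfies the indicator in $\nu$, reject with probability $\frac{\rho(1-p)}{p(1-\rho)}\varphi_2(w-cv)/\varphi_2(w)\le1$. The overall rejection probability is $o(1)$. ∎

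The second construction uses a noisy copy to add a known vector to an unknown amplitude.

**Lemma 2.** *Fix $\xi$. Let $Y$ satisfy (3), and let $w=h\xi+Z$ with $Z$ standard Gaussian and independent of $Y$. Let $\mu\in\mathbb R^M$ and $\hat h$ be given, with $|\hat h-h|\le1$ and $|\mu|\le\eta_0\hat h$ for a constant $\eta_0<1$. Assume that $\mu\cdot a=O_P(|\mu|)$, and that translations of length at most $N^{-5}$ change the law of $a$ by $o(1)$ in total variation.*

*Then from $(Y,w,\mu,\hat h)$ one can compute a list of $N^6$ matrices with the following property. An observer who knows $\xi$ can select a member whose law is within $o(1)$, in total variation, of that of a matrix with direction $\xi$ and amplitude $a+\mu$.*

*Proof.* We may assume $\mu\ne0$. Put $u=\mu/|\mu|$ and $\eta=|\mu|/\hat h$. With fresh standard Gaussian vectors $Z_l$, define
$$w_l=\eta w+\sqrt{1-\eta^2}\,Z_l,\qquad Y_l=(I-uu^{\mathsf T})Y+uw_l^{\mathsf T}.$$
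On $\xi^\perp$, each $Y_l$ is standard Gaussian and independent of $a$, $w\cdot\xi$ and all the $Z_{l'}\cdot\xi$. Along $\xi$,
$$Y_l\xi=a+\mu+e_lu,\qquad e_l=w_l\cdot\xi-|\mu|-u\cdot a .$$
Given $a$ and $w\cdot\xi$, the $e_l$ are independent Gaussians with variance $1-\eta^2$ and mean $\eta(h-\hat h)+\eta Z\cdot\xi-u\cdot a=O_P(1)$. With probability $1-o(1)$, their density $q$ is thus at least $N^{-1/2}$ on $[0,N^{-5}]$.

The observer accepts $l$ with probability $N^{-1/2}/q(e_l)$ if $e_l$ lies in this interval, and takes the first accepted index. Each trial succeeds with probability $N^{-11/2}$, so some trial succeeds with probability $1-o(1)$. The selected $e_l$ is uniform and independent of $a$. The term $e_lu$ can therefore be dropped at a cost $o(1)$. The selection does not affect the law on $\xi^\perp$. ∎

The third construction produces centered amplitudes of a prescribed shape.

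**Lemma 3.** *Let $f$ be a probability density with mean zero and $f\le K\varphi$. A decoy sample can be accepted or rejected, using only its label, so that the acceptance probability is at least $1/(2K^3)$ and the accepted $\zeta$ has density $f$.*

*Proof.* Write the label as $\{-s,t\}$ with $s,t>0$. The joint density of the label and the event $\zeta=t$ is $\sqrt{2\pi}\,s\,\varphi(s)\varphi(t)$. For $\zeta=-s$ it is $\sqrt{2\pi}\,t\,\varphi(s)\varphi(t)$. Accept with probability
$$\frac{f(-s)f(t)}{K^2\varphi(s)\varphi(t)}.$$
Since $f$ is centered, $\int_0^\infty sf(-s)\,ds$ and $\int_0^\infty tf(t)\,dt$ have a common value $m_f$. Integrating out the decoy leaves the density $\sqrt{2\pi}\,m_fK^{-2}f$ on both half-lines. Finally, $2m_f\ge1/(4\sup f)\ge\sqrt{2\pi}/(4K)$. ∎

We apply Lemma 3 to a standard Gaussian conditioned to exceed $-b$, minus its mean $\lambda(b)$, and to the reflection of this law. For these densities,
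$$\sup f/\varphi=e^{b\lambda(b)+\lambda(b)^2/2}/\Psi(b)=O(1+|b|). \tag{5}$$
The bound is immediate for $b\ge0$. For $b<0$, the middle expression equals $\sqrt{2\pi}\,\lambda(b)e^{(b+\lambda(b))^2/2}$, and $0<b+\lambda(b)<1$.

Since $f$ is unimodal, a translation by $r$ changes it by $O((1+|b|)|r|)$ in total variation. Also, $A\cdot\xi=\sqrt{1-\sigma^2}\,\zeta+\sigma Z'$, where $Z'$ is standard Gaussian and independent of $\zeta$ and the label. The accepted $A\cdot\xi$ is therefore within $O((1+|b|)\sigma)$ of $f$ in total variation. The part of $A$ orthogonal to $\xi$ remains Gaussian and independent.

### 3.2. Proof of Theorem 2

**Parameters.** By (2), we can choose $\tau$ and $\kappa\in(0,1)$, independently of $\theta$, such that
$$d:=D(\tau)>d_*(\delta)-\varepsilon,\qquad \delta\tau^2g(d)<2\kappa^2. \tag{6}$$
Fix $0<\gamma<(1-\theta)(1-\kappa^2)$ and set
$$p=N^{-\gamma},\qquad c_0=\kappa\sqrt{2L}/\tau,\qquad T_0=L^{1/4},\qquad c_1=1,\qquad T_1=2\sqrt{\log N}.$$
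The left side of (4) is $N^{\gamma-(1-\theta)(1-\kappa^2)+o(1)}$, so Lemma 1 applies.

Run its first stage, identifying the candidates with the coordinates of a decoy instance of size $n=|C|$. The secret of that instance is $\xi_H=X^H/|X^H|$. For now $n$ is random. It concentrates at a constant multiple of $k/p$, so $\theta'=\theta/(\theta+\gamma)$. For small $\theta$ we may take $\gamma=2\theta$, which gives $\theta'=1/3$.

Write $R=|X^\le|$, $R_H=|X^H|$ and $\xi=X^\le/R$. The law of large numbers and Markov's inequality give
$$R^2=(d+o_P(1))k,\qquad |X^>|^2=(1-d+o_P(1))k,\qquad |X^O|^2=O_P\big(ke^{-\sqrt L/2}\big). \tag{7}$$
With probability $1-o(1)$, no entry of $Z^1$ exceeds $T_1$ in absolute value. At a cost $o(1)$ in total variation, we may thus take the outliers to be determined by $(X,Z^0)$, with $Z^1$ independent of this pair.

We first describe the simulation as if $R$, and hence $R_H=(R^2-|X^O|^2)^{1/2}$, were known.

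**Step 1: the known columns and the signs.** Draw standard Gaussian columns of $\Phi$ on the supports of $X^>$ and $X^O$. Denote the former columns by $\Phi_>$. Put
$$\omega=\Phi X^>/R,\qquad \omega'=\Phi(X^>+X^O)/R_H .$$
Draw the $y_i$ independently, with $\mathbb P(y_i=1)=\Psi(\omega'_i)$. This is their correct conditional law.

In a genuine instance, given these data, the entries of $z^H=\Phi\xi_H$ are independent standard Gaussians conditioned on $y_i(z^H_i+\omega'_i)>0$. Their means are $\mu'_i=y_i\lambda(y_i\omega'_i)$. Likewise, given only $X,\Phi_>,y$, the entries of $z=\Phi\xi$ are independent truncated Gaussians with means $\mu_i=y_i\lambda(y_i\omega_i)$. By (1), (7) and the Lipschitz property of $\lambda$,
$$|\mu|^2=(dg(d)+o_P(1))M,\qquad \big|\mu'-(R_H/R)\mu\big|^2=O_P\big(Me^{-\sqrt L/2}\big)=o_P(k). \tag{8}$$

**Step 2: centered rows.** For each $i$, use Lemma 3 to select a decoy sample for the law of $z^H_i-\mu'_i$. Put its vector $A$ in row $i$ of the candidate columns, and discard its label. Fill the columns of the known zeros with fresh Gaussians.

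Up to total variation $O_P(M\sigma)=o_P(1)$, the columns built in this step have direction $\xi_H$ and amplitude $z^H-\mu'$. This law does not otherwise depend on $C$. By (5), the expected number of samples used is $O(\sum_i(1+|\omega'_i|)^3)$, which is $O(M)$ with high probability. We may therefore stop after $O(M)$ samples and fail with probability at most $\varepsilon/8+o(1)$.

**Step 3: absorbing the outliers.** Apply Lemma 2 to these columns with the copy $w^1$, for which $h=R_H$, and insert the vector $\mu'-(R_H/R)\mu$. The size condition follows from (8). The other conditions hold because the amplitude has independent centered entries of variance at most one that satisfy (5). Next subtract $\mu(X^O)^{\mathsf T}/R$ from the outlier columns. Since
$$\xi=(R_H/R)\,\xi_H+X^O/R,$$
the selected matrix, together with $y$, is within $o(1)$ of $(\Phi-\mu\xi^{\mathsf T},y)$ for a genuine instance with signal $X$.

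This holds conditionally on $(X,Z^0)$, and the approximating law depends only on $X$. Up to $o(1)$, the result is therefore independent of $Z^0$ given $X$, although $Z^0$ was used to define the outliers.

**Step 4: restoring the mean.** Condition on $X,\Phi_>,y$. The columns outside the support of $X^>$ now have direction $\xi$ and amplitude $z-\mu$. Apply Lemma 2 with the copy $w^0$, for which $h=c_0R$, and insert $\mu$. By (6)–(8),
$$\frac{|\mu|^2}{h^2}=\frac{\delta\tau^2g(d)}{2\kappa^2}+o_P(1),$$
and the constant on the right is less than one. The other conditions hold as before. We perform this step on every member of the list from step 3. One member of the resulting list, jointly with $X$ and $y$, is within $o(1)$ of a genuine instance.

**The unknown norm.** Repeat the construction for every multiple $\hat R$ of $N^{-10}$ in $(|X^O|,N]$, reusing the same decoy samples. Consider the multiple closest to $R$, which is a function of $X$ alone. Using it in place of $R$ changes the sampling laws of steps 1 and 2 by $o(1)$. With high probability it also changes the inserted and subtracted terms by less than $N^{-6}$ in norm, and by (5) such translations cost $o(1)$. The vector inserted in step 4 is still a function of $(X,\Phi_>,y)$. The conclusion of step 4 thus holds for a list of polynomial size computed without knowing $R$.

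**Step 5: recovering the secret.** Run the decoder on every member of the list. For a genuine instance, let $q$ be the cosine between $\xi$ and the restriction of $\hat x$ to the complement of the support of $X^>$, with $q=0$ if that restriction vanishes. Then
$$|\hat x-x|^2\ge(R^2/|X|^2)(1-q^2).$$
The risk is at most $d-\varepsilon$, so $\mathbb Eq^2\ge\varepsilon-o(1)$. Hence $q^2\ge\varepsilon/2$ with probability at least $\varepsilon/2-o(1)$.

Restrict each output to $C$ and normalize it. By (7), $|\xi-\xi_H|=o_P(1)$. With probability at least $\varepsilon/4$, we obtain a list of unit vectors containing an $e$ with $(e\cdot\xi_H)^2\ge\varepsilon/3$.

For a label $\{-s,t\}$ we have $\mathbb E[\zeta^2\mid s,t]=st$. Hence $\chi=\mathbf 1\{st>1\}-\mathbb P(st>1)$ satisfies $\mathbb E[\chi AA^{\mathsf T}]=\beta\,\xi_H\xi_H^{\mathsf T}$, with $\beta$ bounded below by a positive constant. Using $m=\lceil Kk\log N\rceil$ fresh samples, form
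$$S(e)=\frac1m\sum_{i=1}^m\chi_i\,(A_i\cdot e)A_i,\qquad \mathbb ES(e)=\beta(e\cdot\xi_H)\,\xi_H .$$
By Bernstein's inequality for subexponential variables, every coordinate of $S(e)$, and also $e\cdot S(e)$, is within $O((Kk)^{-1/2})$ of its mean. With high probability this holds for the whole list.

Choose the $e$ that maximizes $e\cdot S(e)$. It satisfies $(e\cdot\xi_H)^2\ge\varepsilon/3-o(1)$. Set to zero the coordinates of $S(e)$ whose size does not exceed the deviation bound. Since $\xi_H$ has $O(k)$ nonzero entries, the result is within $O(K^{-1/2})$ of $\beta(e\cdot\xi_H)\xi_H$. For a large constant $K$, normalizing it gives $\pm\xi_H$ to any prescribed accuracy.

We have used $O(k\log N)=O(pn\log n)$ samples. The success probability was averaged over $n=|C|$. For each large $N$ in the given subsequence, it is therefore at least $\varepsilon/5$ for some fixed $n$ of order $k/p$. This $n$ can be chosen from the success of the list, so it does not depend on the accuracy. ∎

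## 4. Signal reconstruction by thresholded message passing

At sublinear sparsity, the Onsager correction to $\Phi a$ can be dropped and the posterior mean replaced by a hard threshold. The resulting recursion is of the kind obtained from state evolution in [8]. We give a direct proof that covers our assumptions.

Fix $\delta'<\delta''<\delta$ and put $\tau_0=\infty$, $d_0=1$. Given $d_t>0$, choose $\tau_{t+1}>0$ such that $\pm\tau_{t+1}$ are not atoms of $\tilde P$ and
$$\frac2{\delta g(d_t)}<\tau_{t+1}^2<\frac2{\delta''g(d_t)}. \tag{9}$$
Set $d_{t+1}=D(\tau_{t+1})$.

> **Algorithm.**
> 1. Initialize $a^0=0$ and $t=0$.
> 2. If $d_t\le\max\{d_*(\delta'),\varepsilon\}$, return the projection of $a^t$ onto the unit ball.
> 3. Compute $r=a^t+\Phi^{\mathsf T}s_{d_t}(y,\Phi a^t)/(Mg(d_t))$.
> 4. Put $a^{t+1}_j=r_j\mathbf 1\{|r_j|>\tau_{t+1}/\sqrt k\}$, increase $t$, and go to 2.

*Proof of Theorem 1.* If the algorithm does not stop at a time $t\ge1$, then (2) gives $\delta'\tau_t^2g(d_t)\ge2$. By (9), $\tau_{t+1}^2<(\delta'/\delta'')\tau_t^2$. Since $d_t\le\tau_t^2$, the number of iterations is bounded independently of $N$.

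Let $x^t$ be the restriction of $x$ to $\{j:|X_j|>\tau_t\}$, so that $d':=|x-x^t|^2=d_t+o_P(1)$. It suffices to show by induction that $|a^t-x^t|=o_P(1)$ and that $a^t$ has $o_P(k)$ nonzero entries outside the support of $x$. Both statements hold at $t=0$.

Condition on $X$ and put $\hat s=s_{d'}(y,\Phi x^t)$. This vector depends on $\Phi$ only through the orthogonal directions $x^t$ and $x-x^t$. By (1) and the law of large numbers, $|\hat s|^2/M=g(d_t)+o_P(1)$, and the component of $\Phi^{\mathsf T}\hat s/M$ in their span is $g(d_t)(x-x^t)+o_P(1)$. The remaining component is conditionally Gaussian. Therefore
$$x^t+\frac{\Phi^{\mathsf T}\hat s}{Mg(d_t)}=x+\varsigma Z+o_P(1),\qquad \varsigma^2=\frac{1+o_P(1)}{\delta kLg(d_t)},$$
where $Z$ is standard Gaussian and the error is in Euclidean norm.

The Gaussian operator norm bound and a union bound give $\max_{|S|\le2k}\|\Phi_S\|=O_P(\sqrt M)$, where $\Phi_S$ is the submatrix with columns in $S$. The induction hypothesis and the Lipschitz property of $\lambda$ then give $|s_{d_t}(y,\Phi a^t)-\hat s|=o_P(\sqrt M)$. Using the operator norm bound again,
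$$r=x+\varsigma Z+\Delta,\qquad \max_{|S|\le2k}|\Delta_S|=o_P(1). \tag{10}$$

Take a small constant $\eta>0$. By (9), the inequality $\varsigma|Z_j|>(\tau_{t+1}-\eta)/\sqrt k$ requires $|Z_j|>\sqrt{2(1+c)L}$ for a constant $c>0$. This occurs for $O_P(N\rho^{1+c})=o_P(k)$ indices. By (10), only $o_P(k)$ indices have $|\Delta_j|>\eta/\sqrt k$. There are thus $o_P(k)$ false detections. Their total squared size is $o_P(1)$, because any $o(k)$ of the $Z_j^2$ sum to $o_P(kL)$, uniformly.

On the support of $x$, the error $\varsigma Z+\Delta$ has norm $o_P(1)$. Since $\pm\tau_{t+1}$ are not atoms, only $o_P(k)$ of these coordinates fall on the wrong side of the threshold. By the finite second moment, they carry $o_P(1)$ of $|x|^2$. This completes the induction. ∎

## 5. Results without Hypothesis H

For small $\theta$, outliers can be avoided altogether. Omit $w^1$ in Lemma 1 and take
$$p=k^{-2},\qquad c_0=\kappa\sqrt{2L}/\tau,\qquad T_0=2\sqrt{\log k}. \tag{11}$$
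Then there are no outliers with probability $1-o(1)$. Condition (4) holds as soon as $2\theta+\sqrt{8\theta}<(1-\theta)(1-\kappa^2)$.

### 5.1. Entries $\pm1$ and ordinary phase retrieval

Suppose that $\tilde P$ is supported on $\{-1,1\}$. Since $g(1)=2/\pi$, we have $d_*(\delta)=1$ for $\delta<\pi$ and $d_*(\delta)=0$ for $\delta>\pi$. Under H, the optimal polynomial-time risk therefore drops from its trivial value to zero at $\delta=\pi$.

Let $Q(u)=\Psi^{-1}((1+u)/2)$ be the quantile function of the absolute value of a standard Gaussian. Define
$$J=\int_0^1Q(u)Q(1-u)\,du,\qquad \delta_{\rm PR}=\frac4{1+J}.$$
Numerical integration gives $J\approx0.325$ and $\delta_{\rm PR}\approx3.02$.

**Theorem 3.** *Let $\tilde P$ be supported on $\{-1,1\}$.*

*(a) For every $\theta\in(0,1)$ and $\delta>1/\log2$, the Bayesian optimal risk tends to zero.*

*(b) Let $\delta<\delta_{\rm PR}$, and let $\theta$ be small enough in terms of $\delta$. If a polynomial-time decoder has risk at most $1-\varepsilon$ for some $\varepsilon>0$ and infinitely many $N$, then ordinary phase retrieval with all $V_j=1$ is easy along a sequence with $pn=n^{1/3+o(1)}$.*

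Part (a) is a standard counting argument, given in Appendix B; compare [7].

*Proof of (b).* Use (11) with $\tau=1$ and $\delta/\delta_{\rm PR}<\kappa^2<1$. With high probability $X=X^H$. We pass from an instance with all $V_j=1$ to one with $V_j\sim\tilde P$ by changing the signs of columns.

For $U$ uniform on $(1/2,1)$, put
$$t=\tfrac12\big(Q(U)-Q(1-U)\big),\qquad m(t)=\tfrac12\big(Q(U)+Q(1-U)\big).$$
The function $m$ is well defined because $t$ increases with $U$. With a uniform sign, $m(t)\pm t$ is distributed as the absolute value of a standard Gaussian. Also $\mathbb E\,m(t)^2=(1+J)/2$.

Since $dt/dU\ge1/(4\varphi(Q(U)))$ and $Q(U)\ge t$, the density of $t$ is at most $8\varphi(t)$. This is four times the density of $|\zeta|$. By rejection sampling, $O(M)$ phase retrieval samples thus yield $M$ rows whose labels $t_i=|\zeta_i|$ have the law of $t$. Fill the other columns with Gaussians.

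Draw uniform signs $y_i$ and put $\mu_i=y_im(t_i)$. Given the labels, the amplitudes are the independent symmetric variables $a_i=\pm\sqrt{1-\sigma^2}\,t_i+\sigma Z_i$. Hence $\mu\cdot a=O_P(\sqrt M)=O_P(|\mu|)$. The Gaussian summand gives the translation condition of Lemma 2, because $\sigma\ge N^{-2}$. Finally,
$$\frac{|\mu|^2}{c_0^2|X|^2}=\frac{\delta(1+J)}{4\kappa^2}+o_P(1),$$
and this constant is less than one.

Apply Lemma 2 with $w^0$, trying all values of the integer $|X|^2$. Averaged over the label, $\mu_i+a_i$ is within $O(\sigma)$ in total variation of a Gaussian conditioned to have sign $y_i$. The list thus contains a genuine instance, up to $o(1)$. Step 5 of section 3.2 applies unchanged, with $s=t$. ∎

### 5.2. Polynomial decoders

**Theorem 4.** *For all $\tilde P$, $\delta$ and $\varepsilon>0$, there is a $\theta_0>0$ such that the following holds for $0<\theta<\theta_0$. Suppose that, for each $y$, the coordinates of $\hat x$ are polynomials of degree at most $k^{1/5}$ in the entries of $\Phi$. Then its risk is at least $d_*(\delta)-\varepsilon-o(1)$.*

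We use the following lemma, proved in Appendix A.

**Lemma 4.** *Let $Y$ satisfy (3) with $\xi$ random. Suppose that $\mathbb E[e^{v\cdot a}\mid\xi]\le2e^{K^2|v|^2/2}$ for all $v$, where $K\ge1$. For an integer $\ell\ge1$, let $\varrho$ be the $L^{2\ell}$ norm of $\xi\cdot\xi'$, where $\xi'$ is an independent copy of $\xi$. If $\ell K^2\sqrt M\varrho\to0$, then*
$$|\mathbb E\,F(Y)\cdot\xi|\le o(1)\,\big(\mathbb E|F(Y)|^2\big)^{1/2},$$
*uniformly over vector-valued polynomials $F$ of degree at most $\ell$.*

*Proof of Theorem 4.* We may assume $d_*(\delta)>\varepsilon$. Choose $\tau,\kappa$ as in (6), and generate $X,w^0$ by Lemma 1 with the parameters (11). Define $R,\xi,\omega,\mu$ as in section 3.2. Draw independent standard Gaussians $\Phi_>$ and $z$, and put $y=\operatorname{sign}(z+\omega)$.

Let $\hat R$ be $R$ rounded to a multiple of $N^{-10}$, and let $\hat\mu$ be $\mu$ computed with $\hat R$. Put $u=\hat\mu/|\hat\mu|$ and $\eta=|\hat\mu|/(c_0\hat R)$. As in step 4, $\eta\le\eta_0<1$ with high probability; otherwise reset $\eta=0$. Let $B=I-(1-\sqrt{1-\eta^2})uu^{\mathsf T}$.

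With a fresh Gaussian matrix $G$, realize the columns outside the support of $X^>$ as
$$\Phi'=z\xi^{\mathsf T}+\big(BG+\eta u(Z^0)^{\mathsf T}\big)(I-\xi\xi^{\mathsf T}).$$
Given $X,\Phi_>,z$, the matrix $BG+\eta u(Z^0)^{\mathsf T}$ is standard Gaussian, so this is a genuine instance. Rearranging gives
$$\Phi'=\eta u(w^0)^{\mathsf T}+BY,\qquad a=B^{-1}\big(z-(R/\hat R)\hat\mu-\eta(Z^0\cdot\xi)u\big), \tag{12}$$
where $Y$ is given by (3).

Condition on the first stage of Lemma 1, on $\hat R,\Phi_>,y$, and on the event $|Z^0\cdot\xi|\le\log N$. By (12), the decoder becomes a polynomial in $Y$ of degree at most $\ell=\lfloor k^{1/5}\rfloor$. Since the loss is nonnegative, we may discard conditionings of total probability $o(1)$. We may thus assume:

- there are no outliers, $|C|\le2k/p$, and $\eta$ was not reset;
- $R^2=(d+o(1))k$, $|X|^2=(1+o(1))k$, and $\max_i|\omega_i|\le\log N$;
- the observed $\hat R$ has probability at least $N^{-12}$ given the first stage;
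- the event $|Z^0\cdot\xi|\le\log N$ has probability at least $1/2$ given the other conditioning data.

The third item is justified because $\hat R$ takes $O(N^{11})$ values in $[0,N]$.

The likelihood $\prod_i\Psi(y_i\omega_i)$ depends on $X^H$ only through $R$, and varies by a factor $1+o(1)$ once $\hat R$ is fixed. The conditional law of $(b_j)$ therefore has density at most $4N^{12}$ with respect to the Bernoulli$(p)$ product law.

Let $W$ be the number of common support points of two independent copies. Since $|C|p^2\le1$, we get $\mathbb P(W\ge j)\le16N^{24}/j!$. Also $|\xi\cdot\xi'|=O(W/k)$. It follows that $\varrho=O((\ell+\log N)/k)$.

Given $X$, the entries of $z-\mu$ are independent, centered and 1-subgaussian, because every exponential tilt of a truncated standard Gaussian has variance at most one. The other terms in (12) shift $a$ by $O(\log N)$, and $B^{-1}$ is bounded. We may thus take $K=O(\log N)$, and
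$$\ell K^2\sqrt M\varrho=k^{-1/10+o(1)}.$$

Outside the support of $X^>$, we have $x=(\sqrt d+o(1))\xi$. By Lemma 4, the conditional risk on these coordinates is at least $d-o(1)$. ∎

Lemma 4 also supports H in the range $\theta'<1/2$. Given the labels, the amplitudes in either phase retrieval problem are independent, centered and, with high probability, $O(\log n)$-subgaussian. After restricting to secrets of typical norm, $\varrho=O(\ell/(pn))$. Hence, for fixed $c\in(0,1)$ and $(pn)^{2-c}$ samples, no polynomial of degree $(pn)^{c/5}$ in the vectors $A$ has nonvanishing correlation with $\xi$.

## 6. Summary

We have studied efficient reconstruction in noiseless Gaussian 1-bit CS with $k=N^\theta$. For any fixed law of the nonzero entries with finite second moment, improving on the error (2) by a constant is at least as hard as solving decoy phase retrieval from $O(k\log N)$ samples. Under Hypothesis H, (2) is therefore the optimal polynomial-time error at its continuity points. In particular, under H, the near-optimality that [4] observed for two priors cannot extend to all priors at these sparsities, whatever efficient algorithm is used. For entries $\pm1$, efficiency costs a factor of at least $\pi\log2\approx2.18$ in measurements.

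The lower bound for general algorithms is conditional, and the evidence given for H covers only $\theta'<1/2$, which suffices as $\theta\to0$. The results that avoid H require small $\theta$. Ordinary phase retrieval yields $\delta_{\rm PR}$ rather than $\pi$ because its hidden amplitudes are symmetric, whereas a truncated Gaussian is skewed. Closing this difference and treating a fixed density $\rho$ remain open.

## Appendix A. Derivation of Lemma 4

Let $\mathbb E_0$ and $\|\cdot\|$ refer to the standard Gaussian law of $Y$. Let $H_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^M$. Define
$$c_\alpha(\xi)=\mathbb E[H_\alpha(a)\mid\xi],\qquad \mathcal L_{\xi,j}(Y)=\sum_{|\alpha|=j}c_\alpha(\xi)H_\alpha(Y\xi).$$
For every polynomial $f$, (3) gives $\mathbb E[f(Y)\mid\xi]=\sum_j\mathbb E_0[f\mathcal L_{\xi,j}]$. Moreover,
$$\mathbb E_0[\mathcal L_{\xi,j}\mathcal L_{\xi',j}]=(\xi\cdot\xi')^j\sum_{|\alpha|=j}c_\alpha(\xi)c_\alpha(\xi'). \tag{A.1}$$

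Fix $\xi$, and let $a'$ be an independent copy of $a$. Put $q=1/(4K^2\sqrt M)$ and $r=q/(1-q^2)$. Apply Bessel's inequality to the Gaussian likelihood ratio of $\sqrt q\,a+\sqrt{1-q}\,Z$, and evaluate its norm by Mehler's formula. This gives
$$\sum_\alpha q^{|\alpha|}c_\alpha(\xi)^2\le(1-q^2)^{-M/2}\,\mathbb Ee^{ra\cdot a'}.$$
Using the subgaussian assumption twice, with $Z\sim\mathcal N(0,I_M)$,
$$\mathbb Ee^{ra\cdot a'}\le2\,\mathbb Ee^{K^2r^2|a|^2/2}=2\,\mathbb Ee^{KrZ\cdot a}\le4(1-K^4r^2)^{-M/2}.$$
Both $q^2$ and $K^4r^2$ are at most $1/(4M)$. Hence $\sum_{|\alpha|=j}c_\alpha(\xi)^2\le6q^{-j}$. By (A.1), the average $\mathcal L_j=\mathbb E_\xi\mathcal L_{\xi,j}$ satisfies
$$\|\mathcal L_j\|_2^2\le6(\varrho/q)^j\qquad(j\le2\ell).$$

Gaussian hypercontractivity [22] states that $\|f\|_s\le(s-1)^{j/2}\|f\|_2$ for $s\ge2$ and every polynomial of degree at most $j$. For $f$ of degree at most $\ell$, Hölder's inequality therefore gives
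$$|\mathbb E_0f^2\mathcal L_j|\le\|f\|_{2+2/\ell}^2\,\|\mathcal L_j\|_{\ell+1}\le e^2\sqrt6\,(\ell\varrho/q)^{j/2}\|f\|_2^2 .$$
Sum over $1\le j\le2\ell$ and use $\ell\varrho/q\to0$. We obtain $\mathbb Ef(Y)^2=(1+o(1))\|f\|_2^2$, uniformly in $f$. The same then holds for $F$, coordinate by coordinate.

Finally, the Cauchy–Schwarz inequality and (A.1) yield
$$|\mathbb E\,F(Y)\cdot\xi|^2\le\|F\|_2^2\sum_{j=0}^{\ell}6q^{-j}\,\mathbb E|\xi\cdot\xi'|^{j+1}=O(\varrho)\,\|F\|_2^2 .$$
Since $\varrho\to0$, the lemma follows. ∎

## Appendix B. Derivation of Theorem 3(a)

We first show that
$$1+\frac2\pi\arcsin q\le2^q\qquad(0\le q\le1). \tag{B.1}$$
The Taylor coefficients of $\arcsin$ are nonnegative, so $\frac2\pi\arcsin q\le\frac2\pi q+(1-\frac2\pi)q^3$. The function
$$\frac{2^q-1}q-\frac2\pi-\Big(1-\frac2\pi\Big)q^2$$
has second derivative at most $\frac23(\log2)^3-2(1-\frac2\pi)<0$. It is positive at $0$ and vanishes at $1$, which proves (B.1).

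Let the decoder return, normalized, any vector in $\{0,\pm1\}^N$ that is consistent with $y$ and whose support size is within $k^{2/3}$ of $k$. With high probability $X$ is such a vector.

Consider competitors whose cosine with $X$ is $q\le1-\varepsilon$, and put $q_+=\max(q,0)$. Each shares at least $(q_+-o(1))k$ support points with $X$. There are thus at most $\exp\{(1-q_+)kL+o(kL)\}$ of them. By (B.1), each is consistent with $y$ with probability
$$\Big(\frac12+\frac{\arcsin q}\pi\Big)^M\le2^{-(1-q_+)M}.$$
The cosine takes $O(k^2)$ values. When $\delta\log2>1$, a union bound excludes all these competitors. Since $\varepsilon$ is arbitrary, the risk tends to zero. ∎
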